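# SECOND ORDER ADAPTATION OF HONEST CONFIDENCE INTERVALS IN THE GAUSSIAN PARTIALLY LINEAR REGRESSION MODEL

Claude

*Autonomous unpublished manuscript*

We study two-sided confidence intervals for a scalar slope in the partially linear model with homoskedastic normal errors and a well spread fixed design in $P$ dimensions. For nuisance functions of Hölder smoothness $q>P/4$, the second order cost of smoothing is $n^{-2\mu_q}$, where $2\mu_q=(4q-P)/(4q+P)$. We ask how much of this cost remains when an interval must cover over a ball of smoothness $q$, but the functions have smoothness $r\ge q$. The minimax relative excess length is of exact order $n^{-2\mu_r}+n^{-4\mu_q}$. Protection against rough functions therefore costs only the square of the usual rate, and is free to second order when $q\ge 3P/4$ and $r>q$. The bound is attained by the semiparametric least squares estimator with a new standard error, whose correction term may be negative. Equivariant intervals that are never shorter than the textbook interval cannot improve on $n^{-2\mu_q}$ by any power of $n$. An automatic bandwidth attains the bound, up to a logarithm, for all $r$ in a bounded range.

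KEYWORDS: Partially linear regression, honest confidence intervals, second order approximations, corrected standard errors, adaptation, bandwidth choice.

## 1. INTRODUCTION

This paper concerns confidence intervals for $\beta$ in the model of Engle, Granger, Rice and Weiss (1986),

$$y_i=\beta x_i+\theta(Z_i)+\epsilon_i\ ;\quad x_i=g(Z_i)+\eta_i,\qquad i=1,..,n,\tag{1}$$

where $Z_i$ has dimension $P$, and $\theta$ and $g$ are unknown. Robinson (1988) estimated $\beta$ by least squares on nonparametric residuals. Linton (1993) showed that, when $\theta$ and $g$ have $q$ derivatives, a bandwidth $h$ adds a variance of order $n^{-1}h^{-P}$ and a squared bias of order $nh^{4q}$ to the standardised mean squared error. The best bandwidth is of order $h_q$ and leaves a cost of order $n^{-2\mu_q}$, where

$$h_q=n^{-2/(4q+P)}\ ;\quad \mu_q=\frac{4q-P}{2(4q+P)}.$$

For inference, he corrected the standard error for the extra variance, and suggested undersmoothing to dispose of the bias.

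An interval has to be valid for the roughest functions one is prepared to admit, although the actual functions may be much smoother. Call it *honest* if its coverage is at least $1-\alpha$ throughout a ball of smoothness $q$. What does this protection cost when it turns out not to be needed?

To first order it costs nothing, provided $q>P/4$. At second order the natural guess is $n^{-2\mu_q}$, since honest intervals for linear functionals over symmetric convex classes cannot shrink faster at smooth functions; see Low (1997) and Armstrong and Kolesár (2018). The available methods all pay for the worst case. Undersmoothing and bias correction pay in variance, as in Cattaneo, Jansson and Newey (2018) and Escanciano and Terschuur (2026). The bias-aware intervals of Donoho (1994) and Armstrong, Kolesár and Kwon (2026) pay through a larger critical value. Golubev and Härdle (2000) give second order minimax results in a version of (1), but for point estimation, where the question does not arise.

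We show that the guess is wrong. Suppose that $x_i$ is scalar, the errors are homoskedastic and normal, and the design is well spread. Let $\mathcal E$ be the proportion by which expected length exceeds its first order efficient value. Then, for $r\ge q>P/4$,

$$\inf_{\text{honest at smoothness }q}\ \ \sup_{\text{smoothness }r}\ \mathcal E\ \asymp\ n^{-2\mu_r}+n^{-4\mu_q}.\tag{2}$$

The first term is Linton's rate at the true smoothness. The second is the price of honesty, and it is the *square* of his rate at smoothness $q$.

The reason is as follows. Let $z$ be the normal critical value. A bias of $B$ standard errors lowers two-sided coverage by about $z\varphi(z)B^2$. Multiplying the squared standard error by $1+\Delta$ raises coverage by $z\varphi(z)\Delta+O(\Delta^2)$. Thus $\Delta$ has to exceed $B^2$ only on average. It can be a nearly unbiased estimate whose noise, of order $n^{-2\mu_q}$, takes either sign. Only the square of that noise has to be paid for.

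Several ingredients are borrowed. Unbiased estimates of squared bias underlie the confidence balls for whole functions of Li (1989) and Robins and van der Vaart (2006), where the noise of the estimate enters the squared radius linearly. Liu, Mukherjee and Robins (2020) estimate the bias of semiparametric estimators in order to test for undercoverage. The cancellation of odd terms in symmetric intervals is familiar from Hall (1988). Our lower bounds use the identity of Pratt (1961), Hunt–Stein averaging, and the random sign priors described in Ingster and Suslina (2003). The bandwidth rule follows Lepski (1990), and its logarithmic penalty is the one Efromovich and Low (1996) found for quadratic functionals.

The interval is defined in section 2 and the assumptions are listed in section 3. Section 4 treats coverage and length, section 5 optimality and bandwidth choice, and section 6 concludes. Proofs are in the Appendix.

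As to notation, $|\cdot|$ is the Euclidean norm of a vector or the Lebesgue measure of a set, and $\|\cdot\|$ is the operator norm. A function is identified with its vector of values at the design points. The standard normal density and distribution function are $\varphi$ and $\Phi$, and $z=\Phi^{-1}(1-\alpha/2)$. Positive constants $c$ and $C$ may change from line to line.

## 2. ESTIMATION

We consider estimators $\widehat\beta=a^Ty$, where the weights $a=a(x)$ satisfy $a^Tx=1$. The leading case is semiparametric least squares with a smoother matrix $W$:

$$a=Ax/x^TAx\ ;\quad A=(I-W)^T(I-W).\tag{3}$$

We leave the estimator alone and construct a standard error for it.

Fix $q>P/4$ and an integer $p>q$, and write

$$\nu=n^{-2\mu_q}\ ;\quad \delta=\nu^2+n^{-1}.$$

Let $\Pi_j$ be the orthogonal projection in $\mathbb R^n$ onto functions that are polynomials of degree less than $p$ on each dyadic cube of side $2^{-j}$ in $[0,1]^P$. Its rank is at most $n_02^{jP}$, where $n_0$ is the number of monomials of degree less than $p$. Put $M_j=I-\Pi_j$ and $Q_j=\Pi_j-\Pi_{j-1}$.

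Let $J$ be the first level with $2^{-J}\le h_q$, and $J_*$ the last with $n_02^{J_*P}\le n/2$. Then $J<J_*$ for large $n$. Write $M=M_J$ and $M_*=M_{J_*}$. Our pilot estimator is $\widetilde\beta=\widetilde a^Ty$, with $\widetilde a=Mx/|Mx|^2$. Set

$$d=a-\widetilde a\ ;\quad v=|d|^2/|a|^2\ ;\quad \gamma=a^Td/|a|^2.$$

We use three residual sums of squares, each divided by its degrees of freedom:

- $s^2$, from regressing $y$ on $x$ and the range of $\Pi_J$;
- $s_*^2$, from regressing $y$ on $x$, $a$ and the range of $\Pi_{J_*}$;
- $s_x^2$, from regressing $x$ on the range of $\Pi_{J_*}$.

The roughness in $g$ that the pilot fails to remove is measured by

$$\widehat R=h_q^{2q}\left\{\frac{x^T\Omega x}{s_x^2}-\operatorname{tr}\Omega\right\}\ ;\quad \Omega=\sum_{j=J+1}^{J_*}2^{-(j-J)(q+P/4)}Q_j.$$

Choose $\lambda>1$ with $\lambda z^2\ge3$. At the 95% level any $\lambda>1$ will do. For $\kappa\ge1$, define

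$$\begin{aligned}\widehat V={}&s_*^2|a|^2+\lambda\{(\widehat\beta-\widetilde\beta)^2-s_*^2|d|^2\}\\&+\kappa|a|^2\{s_*^2\widehat R+s^2-s_*^2\}+\kappa^3s_*^2|a|^2(v^2+\gamma^2+\delta).\end{aligned}\tag{4}$$

The corrected interval is

$$\widehat{\mathcal C}=\widehat\beta\pm z\max\{\widehat V,0\}^{1/2}.\tag{5}$$

The first term of (4) is the usual variance estimate. The second estimates $\lambda$ times the squared bias of $\widehat\beta$ relative to the pilot. The third estimates a bound on the squared bias of the pilot. Both of these can be negative. The last term pays for the randomness of the others.

## 3. ASSUMPTIONS

A1. *The design points $Z_i\in[0,1]^P$ are fixed, and $x_i$ is scalar. The vectors $\epsilon\sim N(0,\sigma_\epsilon^2I)$ and $\eta\sim N(0,\sigma_\eta^2I)$ are independent, with unknown positive variances.*

Fix $L>0$. Let $\mathcal G_t$ contain the functions whose partial derivatives of orders $0,..,\lceil t\rceil-1$ are bounded by $L$, those of the highest order being Hölder with exponent $t-\lceil t\rceil+1$ and constant $L$.

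A2. *The functions $\theta/\sigma_\epsilon$ and $g/\sigma_\eta$ belong to $\mathcal G_q$, where $q>P/4$, while $\beta$ is unrestricted.*

Let $\mathcal P_q$ be this parameter set. For $r\ge q$, let $\mathcal P_r$ be the subset in which both functions also belong to $\mathcal G_r$. Let $\mathcal P^0$ be the subset with $\theta=g=0$. A jointly measurable confidence set $\mathcal C$ is *honest* if $\Pr[\beta\in\mathcal C]\ge1-\alpha$ everywhere on $\mathcal P_q$, with no remainder term. Its *excess length* at a parameter point is

$$\mathcal E(\mathcal C)=\frac{\sqrt n\,\sigma_\eta}{2z\sigma_\epsilon}E|\mathcal C|-1.$$

The next assumption is used only to approximate length.

A3. *The matrix $W$ is nonrandom, with $\|W\|\le C$ and $|\operatorname{tr}W|+\operatorname{tr}W^TW\le Ch^{-P}$. Furthermore, $|(I-W)f|^2\le Cnh^{2r}$ for all $f\in\mathcal G_r$.*

For $r\le p$ and any design, this holds with $W=\Pi_j$ and $h=2^{-j}$. It also holds for local polynomial weights of degree at least $\lceil r\rceil-1$ under the usual bounds: $|w_{ij}|\le C/(nh^P)$, $w_{ij}=0$ when $|Z_i-Z_j|>Ch$, and each ball of radius $h$ contains $O(nh^P)$ design points.

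The last assumption is needed only in section 5.

A4. *For some $\ell_n=o(h_q)$, every cube in $[0,1]^P$ of side $\ell\ge\ell_n$ contains at least $cn\ell^P$ design points.*

Since $nh_q^P$ is a positive power of $n$, this covers regular grids, and almost every iid sequence from a density bounded away from zero.

## 4. CORRECTED STANDARD ERRORS

### 4.1. Coverage

THEOREM 1. *Assume that A1 and A2 hold. There is a constant $\kappa_0$, depending only on $(\alpha,\lambda,q,p,P,L)$, with the following property. If $\kappa\ge\kappa_0$ and $\kappa^3\delta\le1/\kappa_0$, then $\widehat{\mathcal C}$ is honest, for every design and all measurable weights $a(x)$ with $a^Tx=1$.*

REMARK: There is no condition on the bandwidth of $\widehat\beta$, whose bias may be many standard errors. Taking $\kappa=\log n$ gives honesty for all large $n$ without knowledge of $L$. In what follows, $\kappa\ge\kappa_0$ is fixed.

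### 4.2. Second Order Approximation for the Length

For the estimator (3), let

$$\mathcal V_n=n^{-1}\operatorname{tr}(I-A)^2\ ;\quad \mathcal B_n=\frac{g^TA\theta}{\sqrt n\,\sigma_\epsilon\sigma_\eta}.$$

Here $\mathcal B_n$ is the standardised bias in Linton (1993, Theorem 1). The quantity $\mathcal V_n$ is his variance inflation $\sum\sum\rho_{ij}^2$, with $\rho_{ij}$ symmetrised and the diagonal included.

THEOREM 2. *Assume that A1 and A2 hold.*

(2.1) *Let $q\le r\le p$, and use the weights (3), where A3 holds with $h\asymp h_r$. Then $\mathcal V_n$ and $\mathcal B_n^2$ are $O(n^{-2\mu_r})$ uniformly on $\mathcal P_r$. If $r=q$, so is $\mathcal E(\widehat{\mathcal C})$. If $r>q$, then uniformly on $\mathcal P_r$,*

$$\mathcal E(\widehat{\mathcal C})=\tfrac12\{\mathcal V_n+\lambda\mathcal B_n^2\}+O(n^{-4\mu_q})+o(n^{-2\mu_r}).$$

(2.2) *With $a=x/|x|^2$, we have $\mathcal E(\widehat{\mathcal C})=O(n^{-4\mu_q}+n^{-1})$ on $\mathcal P^0$.*

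REMARK: The infeasible interval that uses the second order root mean squared error as its standard error has excess length $\frac12\{\mathcal V_n+\mathcal B_n^2\}$, to the same order. When $\mu_q<\mu_r<2\mu_q$, the corrected interval matches it, apart from the factor $\lambda$ on the bias term.

## 5. SECOND ORDER OPTIMALITY AND BANDWIDTH CHOICE

We now compare (5) with all honest confidence sets. The lower bounds in this section hold even if the variances are known.

THEOREM 3. *Assume that A1, A2 and A4 hold, and let $r\ge q$. For all large $n$, every honest $\mathcal C$ satisfies*

$$(3.1)\ \ \sup_{\mathcal P^0}\mathcal E(\mathcal C)\ge cn^{-4\mu_q}-Cn^{-1}\ ;\qquad(3.2)\ \ \sup_{\mathcal P_r}\mathcal E(\mathcal C)\ge c\{n^{-2\mu_r}+n^{-4\mu_q}\}.$$

Taking $p\ge r$ in Theorems 1 and 2 gives the following.

COROLLARY: *Under A1, A2 and A4, (2) holds for every $r\ge q$. If $q<3P/4$, the minimax excess length of honest sets on $\mathcal P^0$ is of exact order $n^{-4\mu_q}$.*

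When $q\ge3P/4$ we have $4\mu_q\ge1$, and honesty leaves the rate $n^{-2\mu_r}$ unchanged for every $r$. When $q<3P/4$, it does so if and only if

$$r\le\frac{P(12q-P)}{4(3P-4q)}.$$

These gains cannot be had by widening the textbook interval. Call $\mathcal C$ *equivariant* if $\mathcal C(x,y+tx)=\mathcal C(x,y)+t$ for all $t$. Let $\widehat\sigma^2$ be either $\sigma_\epsilon^2$ or a residual variance $y^THy$, where $H=H(x)$ is positive semidefinite with $Hx=0$, $\operatorname{tr}H=1$ and $\|H\|\le C/n$.

THEOREM 4. *Assume that A1, A2 and A4 hold. Let $\mathcal C$ be honest and equivariant, with $|\mathcal C|\ge2z\widehat\sigma/|x|$ almost surely. Then, for each $\vartheta>0$ and all large $n$,*

$$\sup_{\mathcal P^0}\mathcal E(\mathcal C)\ge n^{-2\mu_q-\vartheta}.$$

Since $a^Tx=1$ implies $|a|\ge1/|x|$, this applies to every honest interval $a^Ty\pm\mathrm{cv}\cdot\widehat\sigma|a|$ that is equivariant and has $\mathrm{cv}\ge z$. It therefore covers undersmoothed, bias corrected and bias-aware intervals of that form. Table 1 compares the rates.

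TABLE 1. EXCESS LENGTH ON $\mathcal P_2$ OF INTERVALS HONEST ON $\mathcal P_1$

| $P$ | Barrier of Theorem 4 | Optimal rate (2) | $n^{-2\mu_2}$ |
|---|---|---|---|
| 1 | $n^{-3/5}$ | $n^{-7/9}$ | $n^{-7/9}$ |
| 2 | $n^{-1/3}$ | $n^{-3/5}$ | $n^{-3/5}$ |
| 3 | $n^{-1/7}$ | $n^{-2/7}$ | $n^{-5/11}$ |

The bandwidth in Theorem 2 depends on $r$. A wrong guess does not harm coverage, but it can lengthen the interval. We therefore select the bandwidth from residuals that are, given $x$, independent of all the candidate estimators.

Let $j_0$ be the first level with $2^{j_0P}\ge\log^2n$. For $j_0<j\le J$, put

$$n_j=\operatorname{rank}Q_j\ ;\quad t_j=(n_j\log n)^{1/2}\ ;\quad S_j=Q_j-Q_jxx^TQ_j/|Q_jx|^2.$$

Call level $j$ *active* if

$$\max\{|Q_jx|^2/s_x^2,\ |S_jy|^2/s_*^2\}>n_j+10t_j.$$

Let $\widehat\jmath$ be the highest active level, or $j_0$ if there is none. Use (5) with $a=M_{\widehat\jmath}x/|M_{\widehat\jmath}x|^2$. The rule is not circular, because each candidate $a$ is a redundant regressor in the definition of $s_*^2$.

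THEOREM 5. *Assume that A1, A2 and A4 hold, and let $\nu_r^*=n^{-2\mu_r}(\log n)^{4r/(4r+P)}$.*

(5.1) *The automatic interval is honest for all large $n$. For every $r\in[q,p]$, its excess length on $\mathcal P_r$ is at most $C\{\nu_r^*+n^{-4\mu_q}\}$.*

(5.2) *Let $r\ge q$ and $\vartheta>0$. For all large $n$, any honest $\mathcal C$ with $\sup_{\mathcal P^0}\mathcal E(\mathcal C)\le n^{-2\mu_r-\vartheta}$ has $\sup_{\mathcal P_r}\mathcal E(\mathcal C)\ge c\nu_r^*$.*

## 6. CONCLUSIONS

In the Gaussian model, honest two-sided intervals adapt to smoothness at second order. They do so by estimating the squared bias inside the standard error, and allowing that estimate to be negative. The remaining price of honesty is the square of the second order cost of smoothing.

Our guarantee concerns total coverage, averaged over $x$. We make no claim about each tail separately, or about coverage conditional on $x$, which bias-aware intervals do provide. The proofs use normality and homoskedasticity. We have not computed $\kappa_0$ or the sharp constant on $n^{-4\mu_q}$, and we have not examined performance in small samples.

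## APPENDIX

Section A collects six lemmas, and section B deduces the theorems. After rescaling $x$ and $y$ we may take $\sigma_\epsilon=\sigma_\eta=1$. We write $X=O_L(e_n)$ if $\|X\|_k=(E|X|^k)^{1/k}\le C_ke_n$ for each fixed $k$ and all large $n$, uniformly over the parameters considered. Only finitely many $k$ are needed in any one proof. Put $c_z=z\varphi(z)$.

The definitions give

$$h_q^{-P}=n\nu\ ;\quad h_t^{2t}=n^{-1/2-\mu_t}\ ;\quad h_t^{2t-P/2}=n^{-2\mu_t}\ ;\quad n^{-2q/P}\le n^{-1/2}\nu\le\delta.\tag{6}$$

By Taylor's theorem, for any design,

$$|M_jf|^2\le Cn2^{-2jt}\quad\text{if }f\in\mathcal G_t,\ t\le p.\tag{7}$$

In particular, $|Mf|^2\le C(n\nu)^{1/2}$ and $|M_*f|^2\le Cn^{1/2}\nu$ for $f\in\mathcal G_q$.

### A. PRELIMINARY LEMMAS

#### A1. *A Coverage Inequality*

LEMMA 1: *Let $T\sim N(B,1)$ and $U\in\mathbb R^2$ be jointly normal. Put $m=EU$, $v_U=\operatorname{tr}Var[U]$, $\gamma_U=Cov[U,T]$ and $\Gamma=v_U^2+|\gamma_U|^2$. Suppose that $|B|\le|m|+\widetilde B$, where $\widetilde B\ge0$. There are $c_1,C_1>0$, depending only on $\alpha$ and $\lambda$, such that for every real $\rho$ and every $w\ge1-\lambda v_U+\rho+C_1\Gamma$,*

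$$\Pr[T^2\le z^2(w+\lambda|U|^2)]\ge1-\alpha+c_z\rho+c_1\min\{|m|^2,1\}-C_1(\rho^2+\widetilde B^2).\tag{8}$$

PROOF. Let $\psi(B,\Delta)=\Pr[N(B,1)^2\le z^2(1+\Delta)]$. For all real $B$ and $\Delta$,

$$\psi(B,\Delta)\ge1-\alpha+c_z(\Delta-B^2)-C(\Delta^2+B^4).\tag{9}$$

Near the origin this is Taylor's theorem, since $\psi$ is even in $B$. Elsewhere the right side is negative for large $C$.

Next, $F(t)=\psi(t,\lambda t^2)$ is strictly increasing on $t\ge0$. (For $\lambda=1$, Kaplan and Liu (2025) found numerically that $F\ge1-\alpha$ at levels above 91.7%, which corresponds to $z^2\ge3$.) To prove this, let $t>0$, $k=(1+\lambda t^2)^{1/2}$ and $u=z\lambda t/k$. Differentiation shows that $F'(t)$ has the sign of $u-\tanh(zkt)$. This is positive if $u\ge1$. If $u<1$, then

$$zkt=\frac{u}{\lambda\{1-u^2/(\lambda z^2)\}}<\frac{u}{1-u^2/3}=\sum_{i\ge0}\frac{u^{2i+1}}{3^i}\le\operatorname{artanh}u.$$

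We now distinguish four cases, using small constants $c_3\le c_2\le1$. The probability in (8) is nondecreasing in $w$.

*Case 1: $|m|\le c_2$ and $|\rho|,\widetilde B,\Gamma\le c_3$.* Write $U=U_0+\gamma_UT$. Then $U_0$ is independent of $T$, has mean $m_0=m-\gamma_UB$, and has total variance $v_U-|\gamma_U|^2$. Take $w=1-\lambda v_U+\rho'$, and put

$$B'=B-\lambda z^2\gamma_U^TU_0\ ;\quad\Delta=\rho'-\lambda v_U+\lambda|U_0|^2.$$

Since $|U|^2\ge|U_0|^2+2T\gamma_U^TU_0$, the event in (8) contains $\{(T-\lambda z^2\gamma_U^TU_0)^2\le z^2(1+\Delta)\}$. The latter has probability $E\psi(B',\Delta)$. We have

$$\begin{aligned}E[\Delta-B'^2]&\ge\rho'+\lambda|m|^2-B^2-C|\gamma_U|(|m|^2+\widetilde B^2)-C\Gamma,\\E[\Delta^2+B'^4]&\le C(\rho'^2+\Gamma+|m|^4+\widetilde B^4).\end{aligned}$$

Also $B^2\le\frac12(1+\lambda)|m|^2+C\widetilde B^2$. For small $c_2$, (9) therefore bounds the probability below by

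$$1-\alpha+c_z\rho'+c|m|^2-C_2(\rho'^2+\Gamma+\widetilde B^2).$$

Take $\rho'=\rho+2C_2\Gamma/c_z$. For small $c_3$, the terms in $\Gamma$ have a nonnegative sum. Then (8) follows for small $c_1$ and large $C_1$.

*Case 2: $|m|>c_2$ and $|\rho|,\widetilde B,\Gamma\le c_3$.* With probability at least $1-v_U^{1/2}$ we have $|U-m|\le v_U^{1/4}$. On that event,

$$(w+\lambda|U|^2)^{1/2}\ge(1+\lambda|m|^2)^{1/2}-o(1)$$

as $c_3\to0$, uniformly in $m$. Now $\Pr[|T|\le t]$ is decreasing in $|B|$ and Lipschitz in $(t,B)$. The probability in (8) is thus at least $F(c_2)-o(1)$, and $F(c_2)>1-\alpha$. This gives (8) for small $c_1$ and $c_3$. We fix these constants so that also $c_zc_3+c_1\le\alpha/2$.

*Case 3: $\Gamma>c_3$ and $|\rho|,\widetilde B\le c_3$.* Since $|\gamma_U|^2\le v_U$, the variance $v_U$ is bounded away from zero. Hence $w/(1+v_U)\to\infty$ uniformly as $C_1\to\infty$. We have $|T|\le|U|+Y$, where $Y=|T-B|+|U-m|+\widetilde B$ and $EY^2\le3(2+v_U)$. As $\lambda z^2\ge2$, the event in (8) fails only if $2Y^2>z^2w$. For large $C_1$ this has probability at most $\alpha/2$, which suffices.

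*Case 4: $|\rho|>c_3$ or $\widetilde B>c_3$.* The right side of (8) is negative for large $C_1$. ∎

#### A2. *Properties of the Quadratic Forms*

LEMMA 2: *Let $\xi\sim N(f,I_n)$. Then*

$$\xi^TH\xi=\operatorname{tr}H+f^THf+O_L\big((\operatorname{tr}H^TH)^{1/2}+|(H+H^T)f|\big).$$

*If $H$ is positive semidefinite and at least $n/3$ of its eigenvalues are $1/4$ or more, then $n/\xi^TH\xi=O_L(1)$.*

PROOF. For the first claim, compute the variance and use the equivalence of moments of Gaussian polynomials of degree two. For the second, $4\xi^TH\xi$ is stochastically larger than a central $\chi^2$ variable with $\lceil n/3\rceil$ degrees of freedom. ∎

Let $S=M-Mxx^TM/|Mx|^2$ have rank $N$, so that $s^2=y^TSy/N$. Put

$$R=h_q^{2q}g^T\Omega g\ ;\quad\overline R=R+|M\theta|^2/n.$$

Since $0\le\Omega\le M$, (6) and (7) give

$$\overline R\le Cnh_q^{2q+2r}=Ch_q^{2r-P/2}\quad\text{on }\mathcal P_r,\ q\le r\le p.\tag{10}$$

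In particular, $\overline R\le C\nu$ on $\mathcal P_q$.

LEMMA 3: *Uniformly on $\mathcal P_q$:*

(i) $x^TM\theta=O_L(\{n(\overline R+\delta)\}^{1/2})$;

(ii) $\widehat R=O_L(\nu)$ *and* $E\widehat R=R+O(\delta)$;

(iii) $s^2-1$ *and* $s_*^2-1$ *are* $O_L(n^{-1/2})$, *while* $0\le E[s_*^2|x]-1\le C\delta$ *and* $Es^2=1+|M\theta|^2/N+O(n^{-1})$.

PROOF. (i) We have $x^TM\theta\sim N(g^TM\theta,|M\theta|^2)$. By Cauchy–Schwarz, (7) and $q>P/4$,

$$\{g^T(M-M_*)\theta\}^2\le g^T\Omega g\sum_{j=J+1}^{J_*}2^{(j-J)(q+P/4)}|Q_j\theta|^2\le CnR.$$

The remaining part satisfies $(g^TM_*\theta)^2\le Cn\nu^2$.

(ii) Again because $q>P/4$, we have $\operatorname{tr}\Omega^2\le C2^{JP}\le Cn\nu$. Since $h_q^{2q}=(\nu/n)^{1/2}$, Lemma 2 shows that $h_q^{2q}(x^T\Omega x-\operatorname{tr}\Omega)$ is $O_L(\nu)$, with mean $R$. Also,

$$h_q^{2q}\operatorname{tr}\Omega\le h_q^{2q}(n\operatorname{tr}\Omega^2)^{1/2}\le Cn^{1/2}\nu.$$

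The variable $\zeta=s_x^{-2}-1$ is independent of $x^T\Omega x$. By Lemma 2 it is $O_L(n^{-1/2})$, and

$$E\zeta=-E[s_x^2-1]+E[(s_x^2-1)^2/s_x^2]=O(n^{-1/2}\nu+n^{-1}).$$

Both claims follow from $\widehat R=h_q^{2q}(x^T\Omega x-\operatorname{tr}\Omega)+\zeta h_q^{2q}x^T\Omega x$.

(iii) Given $x$, the two residual sums of squares are noncentral $\chi^2$ variables with at least $n/2-2$ degrees of freedom. The noncentrality for $s_*^2$ is at most $|M_*\theta|^2$. That for $s^2$ is $|M\theta|^2-(x^TM\theta)^2/|Mx|^2$, and the subtracted term has bounded mean by (i). Now use (6) and (7). ∎

Let $u=Sa/|Sa|$, with $u=0$ if $Sa=0$. Let $\mathcal F$ be generated by $x$ and $(S-uu^T)y$. The matrix $S-uu^T$ projects onto the orthogonal complement of $x$, $a$ and the range of $\Pi_J$. Consequently:

**C1** The quantities $a$, $d$, $u$, $s_*^2$ and $s_0^2=s^2-(u^Ty)^2/N$ are $\mathcal F$-measurable. Given $\mathcal F$, the vector $(a^T\epsilon,d^T\epsilon,u^T\epsilon)$ is centred normal, with covariance equal to the Gram matrix of $(a,d,u)$.

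LEMMA 4: *If $n|a|^2-1$, $v$ and $\gamma$ are $O_L(\delta^{1/2})$, then*

$$2\mathcal E(\widehat{\mathcal C})=E[n|a|^2-1]+\lambda E[n(d^T\theta)^2]+O\big(\delta+\overline R+E[n^2(d^T\theta)^4]\big).$$

PROOF. Let $X=n\widehat V-1$. For all real $X$ we have $|\max\{1+X,0\}^{1/2}-1-X/2|\le CX^2$. Hence $2\mathcal E=EX+O(EX^2)$. We take the four terms of (4) in turn, each multiplied by $n$, and use Lemma 3.

The first, less one, is $O_L(\delta^{1/2})$ and has mean $E[n|a|^2-1]+O(\delta)$.

For the second, $d^Tx=0$, so $\widehat\beta-\widetilde\beta\sim N(d^T\theta,|d|^2)$ given $\mathcal F$. Moreover, $n|d|^2=vn|a|^2=O_L(\delta^{1/2})$. The conditional mean of this term is therefore

$$\lambda n(d^T\theta)^2+\lambda(1-s_*^2)n|d|^2=\lambda n(d^T\theta)^2+O_L(\delta).$$

Its second moment is $O(\delta+E[n^2(d^T\theta)^4])$.

The third equals $\kappa(\widehat R+s^2-s_*^2)+O_L(\delta)$. It is $O_L(\delta^{1/2})$, with mean $O(\overline R+\delta)$. The fourth is $O_L(\delta)$. ∎

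#### A3. *Properties of Nearly Efficient Confidence Sets*

Let $e=y-\beta x=\theta+\epsilon$. Write $e=e^\perp+Tx/|x|$, with $e^\perp$ orthogonal to $x$. Given $(x,e^\perp)$, we have $T\sim N(B,1)$, where $B=x^T\theta/|x|$. For a function $f:\mathbb R\to[0,1]$, define

$$D_B(f)=\min\Big\{1,\int|f-1_{[B-z,B+z]}|\Big\}.$$

The next lemma says that a short honest set must be close to the interval one would use if $\theta$ were known.

LEMMA 5: *For each honest $\mathcal C$ there is a function $f:\mathbb R\to[0,1]$, depending measurably on $(x,e^\perp)$ alone, such that for all $\theta,g\in\mathcal G_q$,*

$$E\int f(t)\varphi(t-B)dt\ge1-\alpha,\tag{11}$$

$$cE[D_B(f)^2]\le\sup_\beta\mathcal E(\mathcal C)+C(1+|g|^2)/n.\tag{12}$$

*If $\mathcal C$ is equivariant, then $\int f=|x||\mathcal C|$.*

PROOF. Define

$$\pi_i(x,e)=\frac1{2i}\int_{-i}^i1\{\beta_0\in\mathcal C(x,e+\beta_0x)\}d\beta_0.$$

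Honesty gives $E\pi_i\ge1-\alpha$. By Fubini's theorem and the substitution $\beta=\beta_0+t$,

$$\int_{-t_0}^{t_0}E\pi_i(x,e+tx)dt\le(1+t_0/i)\sup_\beta E|\mathcal C|.$$

In both inequalities $\pi_i$ is integrated against an integrable function. They therefore pass to a weak-star subsequential limit $\pi$ in $L^\infty(\mathbb R^{2n})$, with $0\le\pi\le1$. In the equivariant case, $\pi=\pi_i=1\{0\in\mathcal C(x,e)\}$.

Put $f(t)=\pi(x,e^\perp+tx/|x|)$ and $\tau=\sqrt n/|x|$. Then (11) holds, as does the last assertion of the lemma. Letting $t_0\to\infty$ gives

$$E\Big[\tau\int f\Big]\le2z\{1+\sup_\beta\mathcal E(\mathcal C)\}.\tag{13}$$

We claim that, for every $f$, $B$ and $\tau>0$,

$$\tau\Big(\int f-2z\Big)-\frac{\int f(t)\varphi(t-B)dt-(1-\alpha)}{\varphi(z)}\ge cD_B(f)^2-C(\tau-1)^2.\tag{14}$$

By translation, take $B=0$. Let $f^\circ=f-1_{[-z,z]}$ and $\omega(t)=\min\{1,||t|-z|\}$. Then $f^\circ\{1-\varphi/\varphi(z)\}\ge2c_4|f^\circ|\omega$ for some $c_4>0$.

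If $|\tau-1|<c_4$, the left side of (14) is at least

$$c_4\int|f^\circ|\omega+\int|f^\circ|(c_4\omega-|\tau-1|).$$

We have $|f^\circ|\le1$, and the set $\{\omega<t\}$ has measure at most $4t$ for $t\le1$. Taking $t=D_0/8$ bounds the first term below by $c_4D_0^2/16$. Taking $t=|\tau-1|/c_4$ bounds the second below by $-4(\tau-1)^2/c_4$.

If $|\tau-1|\ge c_4$, the left side is at least $-2z\tau-1/\varphi(z)$, and (14) holds for large $C$.

Take expectations in (14), and use (11) and (13). Jensen's inequality gives $E\tau\ge1-|g|^2/(2n)$, while $E\tau^2\le n/(n-2)$. Thus $E(\tau-1)^2\le C(1+|g|^2)/n$, and (12) follows. ∎

Write $E_0$ for expectation at $\theta=g=0$.

LEMMA 6: *Assume A4, and let $t\ge q$ and $l\in\{1,\log n\}$. For each small $c_0>0$ and all large $n$, there is a prior on pairs $\theta=g\in\mathcal G_t\cap\mathcal G_q$ with the following properties. Here $\overline E$ is expectation under the resulting mixture law of $(x,e)$, and $\Lambda$ is its likelihood ratio with respect to the law at $\theta=g=0$.*

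(i) *The number $b=|g|^2/\sqrt n$ is nonrandom, and $b^2\asymp n^{-2\mu_t}l^{4t/(4t+P)}$. In particular, $(1+|g|^2)/n=o(b^2)$.*

(ii) $\overline E(B/b-1)^2\to0$.

(iii) $E_0\Lambda^k\le\exp(k^4c_0^2l/2)$ *for every integer $k\ge2$.*

PROOF. Let $1/h$ be the integer part of $(n^2/l)^{1/(4t+P)}$, so that $h\ge h_q$. Divide $[0,1]^P$ into $K=h^{-P}$ equal cubes. Inside each, place a rescaled copy of a fixed smooth bump that equals one on the concentric cube of half the side. Normalise its vector of values to unit length, and call it $\Psi_i$. With independent uniform signs $\varsigma_i$, set

$$\theta=g=c_0^{1/2}(l/K)^{1/4}\sum_{i=1}^K\varsigma_i\Psi_i.$$

By A4, the squared height of each bump in this sum is at most $Cc_0l^{1/2}h^{-P/2}/n\le Cc_0h^{2t}$. Hence $g\in\mathcal G_t\cap\mathcal G_q$ for small $c_0$.

Since $|g|^2=c_0(lK)^{1/2}$, (i) holds. For (ii), note that $B=(|g|^2+\eta^Tg)/|x|$, where $|g|\to\infty$ and $|g|^2=o(n)$. For (iii), let $g_1,..,g_k$ be independent draws from the prior. By Hölder's inequality,

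$$E_0\Lambda^k=E\exp\Big(2\sum_{i<j}g_i^Tg_j\Big)\le E\exp\{k(k-1)g_1^Tg_2\}=\cosh^K\{k(k-1)c_0(l/K)^{1/2}\}.$$

Now use $\cosh t\le\exp(t^2/2)$. ∎

### B. PROOF OF THEOREMS

#### PROOF OF THEOREM 1

The conditions force $n\ge\kappa_0^4$, so we may suppose that $n$ is large. No constant in this proof depends on $\kappa$, the design or the weights. Put

$$T=\frac{\widehat\beta-\beta}{|a|}\ ;\quad U=\Big(\frac{d^Ty}{|a|},\ \Big(\frac{\kappa}{\lambda N}\Big)^{1/2}u^Ty\Big)^T.$$

Then $\widehat V/|a|^2=w+\lambda|U|^2$, where

$$w=s_*^2\{1-\lambda v+\kappa\widehat R+\kappa^3(v^2+\gamma^2+\delta)\}+\kappa(s_0^2-s_*^2).$$

By **C1**, we can apply Lemma 1 conditionally on $\mathcal F$. The mean of $T$ is $a^T\theta/|a|$, and that of the first coordinate of $U$ is $d^T\theta/|a|$. Since $|a|\ge1/|x|$, we may take $\widetilde B=|x||x^TM\theta|/|Mx|^2$. By Lemmas 2 and 3(i),

$$E\widetilde B^2\le C(\overline R+\delta).\tag{15}$$

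Furthermore, $v_U\ge v$ and $\Gamma\le2(v^2+\gamma^2)+C\kappa^2/n$.

Let $\rho=\rho_0+\kappa^3\delta/4$, where

$$\rho_0=(s_*^2-1)-(s_*^2-1)^2+\kappa\{s_*^2\widehat R+s_0^2-s_*^2\}.$$

We have $\lambda v(s_*^2-1)\le\lambda^2v^2+(s_*^2-1)^2$. For large $\kappa$, it follows that on $\{s_*^2\ge1/2\}$,

$$w\ge1-\lambda v+\rho_0-\lambda^2v^2+\tfrac12\kappa^3(v^2+\gamma^2+\delta)\ge1-\lambda v_U+\rho+C_1\Gamma.$$

So (8) holds on that event. The complement has probability $O(n^{-1})$, and the right side of (8) is bounded above by a constant. Therefore

$$\Pr[\beta\in\widehat{\mathcal C}]\ge1-\alpha+c_zE\rho+c_1E\min\{|m|^2,1\}-C_1E[\rho^2+\widetilde B^2]-C/n.\tag{16}$$

Let $X=(u^T\theta)^2/N$. Since $u$ lies in the range of $M$, we have $X\le Cn^{-1/2}$, and hence $s_0^2-1=O_L(n^{-1/2})$. Lemma 3 now gives

$$E\rho_0\ge\kappa\{R+E[s_0^2-1+N^{-1}]\}-C\kappa\delta\ ;\quad E\rho^2\le C(\kappa^2\delta+\kappa^6\delta^2).$$

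The second coordinate of $m$ gives

$$\min\{|m|^2,1\}\ge\kappa X/\lambda-\kappa^2X^2\ge\kappa X/\lambda-C\kappa^2/n.$$

The three numbers $R$, $E[s_0^2-1+N^{-1}]$ and $EX$ are nonnegative. Their sum is at least $R+Es^2-1\ge\overline R-C/n$. Substituting these bounds and (15) into (16),

$$\Pr[\beta\in\widehat{\mathcal C}]-(1-\alpha)\ge(c\kappa-C)\overline R+\delta\{c\kappa^3-C\kappa^2-C\kappa^6\delta\}.$$

For large $\kappa_0$, this is nonnegative whenever $\kappa\ge\kappa_0$ and $\kappa^3\delta\le1/\kappa_0$. ∎

#### PROOF OF THEOREM 2

(2.1) Since $I-A=W+W^T-W^TW$, A3 gives

$$|\operatorname{tr}(I-A)|+\operatorname{tr}(I-A)^2\le Ch^{-P}\le Cn^{1-2\mu_r}.$$

This bounds $\mathcal V_n$, and shows that only $o(n)$ eigenvalues of $A$ lie below $1/2$. A3 also gives $|\mathcal B_n|\le C\sqrt nh^{2r}\le Cn^{-\mu_r}$.

For $H\in\{A,A^2,M,AM\}$, let $\xi_H=x^THx/n-1$. In each case $|\operatorname{tr}H-n|\le Cn\nu$ and $|g^THg|\le Cnh^{2r}\le C\sqrt n$. Thus $\xi_H=O_L(\delta^{1/2})$ by Lemma 2. For the first three matrices, also $(1+\xi_H)^{-1}=O_L(1)$. Now

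$$n|a|^2=\frac{1+\xi_{A^2}}{(1+\xi_A)^2}\ ;\quad n|\widetilde a|^2=\frac1{1+\xi_M}\ ;\quad na^T\widetilde a=\frac{1+\xi_{AM}}{(1+\xi_A)(1+\xi_M)}.$$

Each of these is $1+O_L(\delta^{1/2})$, and $(n|a|^2)^{-1}=O_L(1)$. So Lemma 4 applies. Moreover,

$$E[n|a|^2-1]=E[\xi_{A^2}-2\xi_A]+O(\delta)=\mathcal V_n+O(h^{2r}+\delta).$$

For the bias terms,

$$\sqrt na^T\theta=\frac{\mathcal B_n+n^{-1/2}\eta^TA\theta}{1+\xi_A}=\mathcal B_n+O_L(h^r+n^{-\mu_r}\delta^{1/2}),$$

$$\sqrt n\,\widetilde a^T\theta=O_L(\sqrt nh_q^{2r}+h_q^r).$$

Since $\mu_r<1/2$, (6) shows that $h^{2r}$ and $n^{-1}$ are $o(n^{-2\mu_r})$. Hence $\sqrt nd^T\theta=O_L(n^{-\mu_r})$. Lemma 4 and (10) now settle the case $r=q$.

If $r>q$, then $h_q/h_r\to0$. Therefore $E[n(d^T\theta)^2]=\mathcal B_n^2+o(n^{-2\mu_r})$, while $\overline R=o(n^{-2\mu_r})$ by (6) and (10). Lemma 4 gives the expansion.

(2.2) Repeat the calculation with $A=I$ and $\theta=g=0$. Then $\mathcal V_n$, $d^T\theta$, $\overline R$ and the term in $h^{2r}$ all vanish. ∎

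#### PROOF OF THEOREM 3

Take $f$ from Lemma 5. Let $\mathcal E_0$ and $\mathcal E_r$ be the suprema of $\mathcal E(\mathcal C)$ over $\mathcal P^0$ and $\mathcal P_r$. Put $\mathcal E'=\mathcal E_0+C/n$, with $C$ so large that (12) gives $\mathcal E'\ge1/n$ and $E_0D_0^2\le C\mathcal E'$. For any prior from Lemma 6, Cauchy–Schwarz gives

$$\overline ED_0\le C(E_0\Lambda^2)^{1/2}\mathcal E'^{1/2}.\tag{17}$$

(3.1) Use the prior with $t=q$ and $l=1$. We have $\psi(B,0)\le1-\alpha-c\min\{B^2,1\}$. By (11) and Lemma 6(ii), with $f^\circ=f-1_{[-z,z]}$,

$$\overline E\int f^\circ(t)\varphi(t-B)dt\ge cb^2.\tag{18}$$

The integral is at most $D_0$. Hence (17) gives $\mathcal E'\ge cb^4\ge cn^{-4\mu_q}$.

(3.2) Use the prior with $t=r$ and $l=1$. The triangle inequality gives $D_0+D_B\ge\min\{1,4z,2|B|\}$. By (12), (17) and Lemma 6, for large $n$,

$$b\le\overline E[D_0+D_B]\le C(E_0\Lambda^2)^{1/2}\mathcal E'^{1/2}+C\{\mathcal E_r+o(b^2)\}^{1/2}.\tag{19}$$

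Since $\mathcal E_0\le\mathcal E_r$, this implies $\mathcal E_r\ge cb^2\ge cn^{-2\mu_r}$. Combine it with (3.1), recalling that $n^{-1}=o(n^{-2\mu_r})$. ∎

#### PROOF OF THEOREM 4

Keep the notation and the prior of (3.1), and let $Y=\int f-2z\widehat\sigma$. By hypothesis, $Y\ge0$.

We have $\sqrt t\ge1+(t-1)/2-(t-1)^2/2$ and $\operatorname{tr}H^2\le C/n$. Hence $E_0[\widehat\sigma|x]\ge1-C/n$. Also $E_0\tau\ge1$, so (13) gives $E_0[\tau Y]\le C\mathcal E'$. Since $\tau<1/2$ with probability $O(n^{-1})$, the variable $X=\min\{Y,1\}+D_0^2$ satisfies $E_0X\le C\mathcal E'$. As $0\le X\le2$, Hölder's inequality and Lemma 6(iii) yield

$$\overline EX\le C_k\mathcal E'^{1-1/k}\quad\text{for every integer }k\ge2.$$

In (18), write

$$\varphi(t-B)=\varphi(z)+\{\varphi(t)-\varphi(z)\}+\{\varphi(t-B)-\varphi(t)\}.$$

Integrated against $f^\circ$, the first term gives $\varphi(z)\{Y+2z(\widehat\sigma-1)\}$. The second gives at most zero, and the third at most $|B|D_0$. The whole integral is also at most one. Therefore, for any $c_5>0$ and a constant $C$ depending on it,

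$$\int f^\circ(t)\varphi(t-B)dt\le CX+2c_z(\widehat\sigma-1)+c_5B^2.$$

Finally, $\overline E[\widehat\sigma-1]\le\frac12\overline E[\widehat\sigma^2-1]\le C|\theta|^2/n=o(b^2)$. For small $c_5$, (18) thus gives $\mathcal E'\ge c_k\nu^{k/(k-1)}$. Choose $k$ so that $2\mu_qk/(k-1)<\min\{1,2\mu_q+\vartheta\}$. ∎

#### PROOF OF THEOREM 5

(5.1) *Coverage.* Here $u=0$, and $s_*^2$ does not depend on $\widehat\jmath$. Enlarge $\mathcal F$ to include every $S_jy$, so that $\widehat\jmath$ is $\mathcal F$-measurable. The vectors $a$ and $d$ lie in the span of $Mx$ and the $Q_jx$, $j_0<j\le J$. This span is orthogonal to the ranges of $S$ and of every $S_j$. Hence **C1** still holds, and the proofs of Theorem 1 and Lemma 4 are unchanged.

*Hypotheses of Lemma 4.* By A4, the design is an $o(2^{-j})$-net of each dyadic cube of level $j\le J$. For large $n$, no nonzero polynomial of degree less than $p$ vanishes on such a net. Thus $n_j=n_0(1-2^{-P})2^{jP}$. Uniformly in $j_0<j\le J$, we then have $\log n=o(t_j)$ and $t_j=o(n_j)$.

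Because the projections are nested,

$$|a|^2=|M_{\widehat\jmath}x|^{-2}\ ;\quad\gamma=0\ ;\quad v=|M_{\widehat\jmath}x|^2/|Mx|^2-1.$$

The levels above $\widehat\jmath$ are inactive, so $0\le|M_{\widehat\jmath}x|^2-|Mx|^2\le Cs_x^2n\nu$. Since $|Mx|^2/n=1+O_L(\delta^{1/2})$, Lemma 4 applies.

*The selected level.* Birgé (2001, Lemma 8.1) shows that a $\chi^2$ variable $X$ with $k$ degrees of freedom and noncentrality $\varrho$ satisfies

$$\Pr\big[|X-k-\varrho|>2\{(k+2\varrho)t\}^{1/2}+2t\big]\le2e^{-t}.$$

Apply this with $t=9\log n$, conditionally on $x$ where necessary, together with the normal tail bound. For large $n$, we obtain an event $\mathcal A$ of probability at least $1-n^{-8}$ on which, for all $j_0<j\le J$:

- $|X-n_j-\varrho|\le7t_j+\varrho/2$, both for $(X,\varrho)=(|Q_jx|^2,|Q_jg|^2)$ and for $(X,\varrho)=(|S_jy|^2,|S_j\theta|^2)$;
- $|s_x^2-1|+|s_*^2-1|\le C(\log n/n)^{1/2}=o(t_j/n_j)$;
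- $|\eta^TQ_j\theta|\le5(\log n)^{1/2}|Q_j\theta|$.

Let $j_r$ be the first level above $j_0$ at which the bound (7), with $t=r$, is at most $t_j$. For large $n$ we have $j_r\le J$ and $t_{j_r}^2/n\asymp\nu_r^*$. At every level $j>j_r$, both noncentralities are at most $t_j$. These levels are therefore inactive on $\mathcal A$, and $\widehat\jmath\le j_r$ there. It follows that

$$E[n|a|^2]\le\frac{n}{n-n_02^{j_rP}-2}+E\big[n|Mx|^{-2}1_{\mathcal A^c}\big]\le1+C\nu_r^*.$$

*The bias.* Consider an inactive level $j$ on $\mathcal A$. Both noncentralities are at most $36t_j$. Hence $(x^TQ_j\theta)^2\le Ct_j|Q_j\theta|^2$. Since $|Q_jx|^2\ge n_j/2$ and $t_j=o(n_j)$,

$$36t_j\ge|S_j\theta|^2=|Q_j\theta|^2-\frac{(x^TQ_j\theta)^2}{|Q_jx|^2}\ge\tfrac12|Q_j\theta|^2.$$

Thus $|x^TQ_j\theta|\le Ct_j$. Summing over $\widehat\jmath<j\le j_r$ gives, on $\mathcal A$,

$$|x^TM_{\widehat\jmath}\theta|\le Ct_{j_r}+|x^TM_{j_r}\theta|.$$

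By (7), both $x^TM_{j_r}\theta$ and $x^TM\theta$ are $O_L(t_{j_r})$. Off $\mathcal A$, use $\sqrt n|a^T\theta|\le\sqrt n|\theta|/|Mx|=O_L(\sqrt n)$, which contributes $O(n^{-1/2})$ to the $L^4$ norm. Therefore

$$\|\sqrt nd^T\theta\|_4\le Ct_{j_r}/\sqrt n\le C(\nu_r^*)^{1/2}.$$

Lemma 4 and (10) complete the proof of (5.1).

(5.2) Inequality (19) also holds for the prior with $t=r$ and $l=\log n$. For this prior, $E_0\Lambda^2\le n^{8c_0^2}$. Choose $8c_0^2<\min\{\vartheta,1-2\mu_r\}$. The first term on the right of (19) is then $o(b)$, and so $\mathcal E_r\ge cb^2\ge c\nu_r^*$. ∎
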